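# Robust attractor manifolds in equivariant recurrent neural networks with reciprocal connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous attractors are fragile, and symmetry of the connectivity is the standard way of protecting them. In an equivariant recurrent neural network, every fixed point generates a group orbit of fixed points. This leaves open whether other protected manifolds exist, and which orbits can be stable. Here we study these questions in continuum networks with reciprocal connectivity and an analytic sigmoidal non-linearity. We call an attractor robust if it survives all small changes of both the non-linearity and the reciprocal, equivariant kernel. On every homogeneous space of a compact connected Lie group $G$, we prove that an attractor is robust if and only if no convolutional network with reciprocal kernels and average pooling distinguishes its states. When the neurons are indexed by $G$ itself, or by the two-dimensional sphere with $G=SO(3)$, we obtain a complete classification. Every robust attractor is an orbit $G/K$, and every closed subgroup $K$ occurs in a low-rank network with non-linearity $1+\tanh$. On general domains, orbits do not suffice: we construct a robust attractor of dimension 21 on which the full symmetry group of the connectivity has orbits of dimension 14.

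## Introduction

In several brain systems, population activity lies on low-dimensional manifolds that persist during sleep (Chaudhuri et al. 2019; Gardner et al. 2022). Continuous attractor networks explain these manifolds as sets of stable fixed points (Amari 1977; Ben-Yishai et al. 1995; Zhang 1996). A continuum of fixed points can be obtained by tuning parameters (Seung 1996; Darshan & Rivkind 2022; Noorman et al. 2024), or by imposing a symmetry, in which case the remaining parameters are free to vary. Di Bernardo et al. (2025) gave the second mechanism a general form by introducing *equivariant recurrent neural networks* (RNNs), whose connectivity is a group convolution. They showed that fixed points come in group orbits, and found in ring and toroidal models that stable and unstable orbits of several types can coexist.

Equivariance alone does not determine the geometry of an attractor. It implies that the attractor contains an orbit, but not that it is equal to one, and it says nothing about which orbits can attract. General results on equivariant vector fields (Wasserman 1969; Field 1980) do not settle either point, because they allow arbitrary equivariant perturbations. A network has only one kernel and one scalar non-linearity. On the sphere, for instance, a single coupling strength controls all $2\ell+1$ modes of degree $\ell$.

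Here we determine which attractors survive small changes of these two parameters, in continuum networks with reciprocal connectivity and an analytic sigmoid. The answer involves a notion from geometric deep learning, the Weisfeiler–Leman equivalence that describes the expressive power of graph neural networks (Xu et al. 2019). We show that an attractor is robust exactly when its states are equivalent in a continuum version of this sense (Theorem 2). We then construct low-rank networks that stabilize prescribed activity patterns. Together, these results classify the robust attractors on compact connected Lie groups, including rings and tori, and on the two-dimensional sphere (Theorem 5). Finally, we exhibit a domain on which a robust attractor is strictly larger than any symmetry orbit (Theorem 6).

## 1 Equivariant recurrent neural networks

### 1.1 The space of networks

Let $G$ be a compact connected Lie group. Neurons are indexed by a homogeneous space $\Omega=G/H$ of positive dimension, with invariant probability measure $du$. The activation $x$ belongs to $C(\Omega)$, with the supremum norm, and obeys

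$$\dot x=-x+W\Phi(x),\qquad (W\varphi)(u)=\int_\Omega w(u,v)\varphi(v)\,dv. \tag{1}$$

This is the continuous-time version of the model of Di Bernardo et al. (2025), and it has the same fixed points. The kernel is continuous, equivariant and *reciprocal*:

$$w(gu,gv)=w(u,v)=w(v,u)\qquad\text{for all } g\in G.$$

On the ring, reciprocity is the usual assumption that the kernel is even. We write $\mathcal W$ for the space of these operators, normed by $\sup|w|$.

The non-linearity $\Phi$ belongs to the space $\mathcal N$ of functions that are real on $\mathbb R$, holomorphic on the strip $|\mathrm{Im}\,z|<1$, continuous on its closure, and have limits as $\mathrm{Re}\,z\to\pm\infty$. We use the supremum norm on the strip. A *sigmoid* is an element of $\mathcal N$ with $\Phi'>0$ on $\mathbb R$, such as $1+\tanh$. Since $\mathcal N$ contains all polynomials multiplied by $e^{-z^2}$, it is $C^\infty$-dense on every compact interval.

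A network is a point $p=(W,\Phi)$ of the separable Banach space $\mathcal P=\mathcal W\times\mathcal N$. The right-hand side of (1) is real analytic in $(p,x)$. A property is *generic* if it holds outside a meagre subset of $\mathcal P$. By Baire's theorem, it then holds on a dense set.

### 1.2 Low-rank networks

A bi-invariant metric on $G$ induces a Laplacian $\Delta$ on $\Omega$. Let $V_N$ be the sum of its first $N$ eigenspaces and $\Pi_N$ the orthogonal projection onto $V_N$. Since $\Delta$ is a Casimir operator, every equivariant integral or differential operator preserves each eigenspace. The *band-limited* functions $\bigcup_N V_N$ are real analytic and form a dense subalgebra of $C(\Omega)$.

An element of $\mathcal W$ is *low-rank* if its rank is finite, or equivalently if its kernel lies in some $V_N\otimes V_N$. By the Stone–Weierstrass theorem and averaging over $G$, low-rank elements are dense in $\mathcal W$. In particular, there are low-rank $E_n\in\mathcal W$ with

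$$E_nx\to x\quad\text{uniformly, for every } x\in C(\Omega). \tag{2}$$

### 1.3 Fixed-point manifolds and robustness

Reciprocal networks have the energy (Hopfield 1984)

$$\mathcal E_p(x)=-\tfrac12\langle\Phi(x),W\Phi(x)\rangle+\int_\Omega\Big(x\Phi(x)-\int_0^x\Phi\Big)du.$$

Its derivative in the direction $y$ is $\langle\Phi'(x)y,\,x-W\Phi(x)\rangle$. Fixed points are therefore critical points. For a sigmoid, the energy strictly decreases along all other trajectories.

The set $Z_p$ of fixed points is compact and has finitely many connected components, on each of which the energy is constant (Appendix A). We call these components *fixed-point manifolds*, without assuming that they are smooth. A fixed-point manifold $\mathcal M$ is:

- an *attractor* if some neighbourhood of $\mathcal M$ converges uniformly to it under (1);
- *robust* if, for each $\varepsilon>0$, every network close enough to $p$ has a connected set of fixed points within Hausdorff distance $\varepsilon$ of $\mathcal M$.

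A compact connected smooth manifold of fixed points is *normally stable* if, at each point, the kernel of the Jacobian is the tangent space and the rest of the spectrum is negative. By the principle of linearized stability, such a manifold is a component of $Z_p$ and an attractor.

## 2 Structure of robust fixed-point manifolds

### 2.1 Indistinguishable activity profiles

A *feature* is a map $Q:C(\Omega)\to C(\Omega)$ built from $x$ and the constant $1$ by finitely many linear combinations, pointwise products and low-rank operators $E\in\mathcal W$. Features are thus the outputs of deep convolutional networks with polynomial non-linearities and reciprocal kernels. We call two profiles *indistinguishable*, and write $x\sim\tilde x$, if

$$\int_\Omega Q(x)\,du=\int_\Omega Q(\tilde x)\,du\qquad\text{for every feature } Q.$$

This is a closed equivalence relation, and it does not depend on $p$. Profiles in the same $G$-orbit are indistinguishable. On the ring, the features $x^k$ measure the distribution of activations, and the features $x\,Ex$ measure the power spectrum.

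Let $A_x$ be the uniform closure of the set of all $Q(x)$.

**Lemma 1.** *Suppose that $x\sim\tilde x$.*

*(i) The map $Q(x)\mapsto Q(\tilde x)$ extends to an isometric algebra isomorphism $\iota:A_x\to A_{\tilde x}$. It preserves averages, and commutes with every $W\in\mathcal W$ and every continuous pointwise non-linearity.*

*(ii) For each $u\in\Omega$ there is $\tilde u\in\Omega$ such that $Q(x)(u)=Q(\tilde x)(\tilde u)$ for all features $Q$.*

*(iii) If $x$ is a fixed point of a network, then $\tilde x$ is a fixed point with the same energy.*

*Proof.* Any finite list of features has the same joint moments for $x$ and $\tilde x$. It therefore has the same joint distribution and, by continuity, the same range. Hence $\iota$ is well defined and isometric, and (ii) follows by compactness of $\Omega$. Approximating $W$ by low-rank operators and the non-linearity by polynomials gives the rest of (i), which implies (iii). ∎

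### 2.2 The criterion for robustness

Lemma 1 shows that indistinguishability, like symmetry, generates new fixed points from a given one. Our main result states that nothing else does so robustly.

**Theorem 2.** *Consider the networks (1) on any homogeneous space of a compact connected Lie group, with $p\in\mathcal P$.*

*(a) For generic $p$, two fixed points have the same energy if and only if they are indistinguishable. In particular, $Z_p$ is a finite union of equivalence classes.*

*(b) For every $p$, all states of a robust fixed-point manifold are indistinguishable.*

*(c) Conversely, if $\Phi$ is a sigmoid, every attractor whose states are indistinguishable is robust.*

By the Kuratowski–Ulam theorem, a generic $\Phi$ can be fixed once and for all, and (a) then holds for a generic kernel.

### 2.3 Branches of fixed points with equal energy

The core of the proof is the following statement.

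**Proposition 3.** *Let $x(p)$ and $\tilde x(p)$ be fixed points that depend analytically on $p$ in an open set $\mathcal O\subset\mathcal P$ and have equal energies throughout $\mathcal O$. Then $x(p)\sim\tilde x(p)$ at every low-rank $p\in\mathcal O$.*

The idea is to probe the network with perturbations. Its response consists of a feed-forward term and a recurrent term that we cannot compute. In a low-rank network, the recurrent term has finite rank. For suitable probes the feed-forward term is a differential operator, and a differential operator of finite rank is zero. This separates the two terms.

*Proof.* **Step 1: the distribution of activations.** Fixed points are critical, so the derivative of $\mathcal E_p(x(p))$ in the direction $\delta\Phi=g$ is

$$-\langle g(x),W\Phi(x)\rangle+\int_\Omega\Big(xg(x)-\int_0^xg\Big)du=-\int_\Omega\Big(\int_0^{x}g\Big)du.$$

Put $I_f(x)=\int_\Omega f(x)\,du$. By density of $\mathcal N$, we obtain $I_f(x)=I_f(\tilde x)$ for all smooth $f$ and all $p\in\mathcal O$.

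**Step 2: local probes.** Let $\mathcal D$ be the space of self-adjoint equivariant differential operators on $\Omega$, which includes the identity $1$. For an operator $D$ and a smooth function $g$, define the derivative of a functional $I$ along the feed-forward input $Dg(x)$:

$$(X_{D,g}I)(x)=dI(x)[Dg(x)].$$

For low-rank $p$, both $x$ and $\tilde x$ are band-limited. Let $\mathcal R_p\subset\mathbb R$ be the open set of numbers that are critical values of neither. We claim that

$$(X_{D_n,g_n}\cdots X_{D_1,g_1}I_f)(x)=(X_{D_n,g_n}\cdots X_{D_1,g_1}I_f)(\tilde x) \tag{3}$$

for all low-rank $p\in\mathcal O$, all $f\in C_c^\infty(\mathcal R_p)$, all $D_i\in\mathcal D$ and all smooth $g_i$.

Applying $X_{D,g}$ replaces each occurrence of a factor $\varphi(x)$, in turn, by $\varphi'(x)Dg(x)$. The functional in (3) therefore has the form

$$\sum_j\int_\Omega f^{(j)}(x)\,Q_j[x]\,du, \tag{4}$$

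where $Q_j[x]$ is built from the functions $g_i^{(k)}(x)$ by sums, products and the operators $D_i$.

We prove (3) by induction on $n$, the case $n=0$ being Step 1. Let $L_f$ denote the functional obtained after $n-1$ derivatives. Fix a low-rank $p=(W,\Phi)$, and let $V$ be the range of $W$, of dimension $R$. For low-rank $E\in\mathcal W$ and $g\in\mathcal N$, consider the low-rank networks $(W+sE,\Phi+tg)$. Their fixed points satisfy

$$x(s,t)=(W+sE)\,(\Phi+tg)\big(x(s,t)\big).$$

Differentiating at $s=t=0$ gives

$$\partial_tx\in V,\qquad \partial_s\partial_tx=E\big(g(x)+\Phi'(x)\partial_tx\big)+v\quad\text{with } v\in V. \tag{5}$$

For fixed $E$, both $\partial_tx$ and $v$ are linear in $g$. The same holds for the second branch.

Both branches stay in the finite-dimensional space $V+\operatorname{ran}E$, so they vary smoothly in every $C^k$ norm. For small $s,t$, the support of $f$ thus still avoids their critical values, and the induction hypothesis gives $L_f(x(s,t))=L_f(\tilde x(s,t))$.

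Now restrict $g$ to the subspace, of codimension at most $4R$, on which $\partial_tx$, $v$, $\partial_t\tilde x$ and $\tilde v$ vanish. Applying $\partial_s\partial_t$ and using (5), we find that

$$B_E(f,g):=dL_f(x)[Eg(x)]-dL_f(\tilde x)[Eg(\tilde x)]$$

vanishes for these $g$ and all $f$. The bilinear form $B_E$ therefore has rank at most $4R$, **a bound that does not depend on $E$**.

Given $D\in\mathcal D$, take $E=\Pi_ND$ and let $N\to\infty$. Then $Eg(x)\to Dg(x)$ in $C^\infty$, and likewise for $\tilde x$. A rank bound is the vanishing of certain minors, so it passes to the limit $B_D$. By density it extends to all smooth $g$.

On the other hand, all operators in $B_D$ are differential. By the chain rule, its first half is a finite sum of terms $\int f^{(i)}(x)g^{(j)}(x)\,b_{ij}(u)\,du$, with smooth $b_{ij}$ independent of $f$ and $g$. Since $x$ is a proper submersion over $\mathcal R_p$, the image of $b_{ij}\,du$ under $x$ has a smooth density there. The same applies to $\tilde x$. Integrating by parts gives

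$$B_D(f,g)=\int_{\mathcal R_p}g(r)\,(\Lambda f)(r)\,dr,$$

where $\Lambda$ is an ordinary differential operator with smooth coefficients. If $\Lambda\ne0$, there are infinitely many $f$ with disjoint supports and $\Lambda f\neq0$, so $B_D$ has infinite rank. Hence $\Lambda=0$, which completes the induction.

**Step 3: non-local probes.** From now on the low-rank network $p$ is fixed. We show that (3) remains true when each $D_i$ is either the identity or a low-rank element of $\mathcal W$.

Every $E\in\mathcal W$ agrees on a given $V_N$ with some element of $\mathcal D$. Indeed, functions in $V_N$ are analytic, so they are determined by their jet of some fixed order at the base point $o$ of $G/H$. The functional $\varphi\mapsto(E\varphi)(o)$ on $V_N$ is therefore a combination of derivatives at $o$. Averaging this combination over $H$ and translating it by $G$ gives an equivariant differential operator $D$ equal to $E$ on $V_N$. The operator $(D+D^*)/2$ has the same property.

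If the $g_i$ are polynomials, all functions to which the operators in (4) are applied lie in a single $V_N$, whichever equivariant operators are used. We may thus replace the low-rank operators by elements of $\mathcal D$ and apply Step 2. Low-rank operators are bounded on $C(\Omega)$, so polynomial approximation in $C^n$ extends the identity to all smooth $g_i$.

**Step 4: trees.** For smooth $h$ and low-rank $E$, let $Y_{h,E,g}$ be the derivative along $h(x)\,Eg(x)$. If $k'=h$, the chain rule gives

$$Y_{h,E,g}=X_{E,g'k}-X_{1,k}X_{E,g}+X_{E,g}X_{1,k}.$$

By Step 3, any composition of such derivatives applied to $I_f$, with $f\in C_c^\infty(\mathcal R_p)$, takes the same value at $x$ and $\tilde x$.

Let $T$ be a finite tree, with a function $f_a$ on each vertex and a low-rank operator $E_{ab}$, of kernel $e_{ab}$, on each edge. Define

$$I_T(x)=\int_{\Omega^{|T|}}\prod_af_a(x(u_a))\prod_{ab}e_{ab}(u_a,u_b)\prod_a du_a.$$

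Suppose first that the $f_a$ are smooth and compactly supported in pairwise disjoint open intervals of $\mathcal R_p$. Remove a leaf $b$, attached to $a$. Replace $f_a$ by a function supported in the same interval whose derivative equals $1$ on the support of $f_a$, and call the resulting tree $T'$. Since $f_af_c'=0$ for $c\ne a$, we have

$$I_T=Y_{f_a,E_{ab},f_b}\,I_{T'}.$$

By induction, $I_T$ is a composition of the kind just considered, so $I_T(x)=I_T(\tilde x)$.

If one of $x,\tilde x$ is constant, they are equal by Step 1. Otherwise both are non-constant analytic functions, so they have finitely many critical values and their level sets are null. Consider the two signed measures on $\mathbb R^{|T|}$ obtained as images of $\prod e_{ab}\prod du_a$ under $x$ and under $\tilde x$. We have shown that they agree on the open set of tuples of distinct elements of $\mathcal R_p$. Its complement is null for both, so they are equal.

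Thus $I_T(x)=I_T(\tilde x)$ also for polynomial $f_a$. The average of any feature is a linear combination of such tree integrals, and therefore $x\sim\tilde x$. ∎

### 2.4 Proof of the criterion

**(a)** One direction is Lemma 1(iii). For the other, suppose that the networks having two distinguishable fixed points of equal energy form a non-meagre set. By Appendix A, such a pair can then be chosen analytically on an open set of networks. This open set contains a low-rank network, which contradicts Proposition 3. The last assertion follows because the energy takes finitely many values on $Z_p$.

**(b)** Approximate $p$ by networks that satisfy (a). Any two points of a robust manifold are limits of pairs lying in connected sets of fixed points of these networks. Each such pair has equal energy, hence is indistinguishable. The claim follows because $\sim$ is closed.

**(c)** Let $p_n\to p$. It suffices to find, along a subsequence, connected sets of fixed points of $p_n$ that converge to the attractor $\mathcal M$.

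Let $B_\delta$ be a $\delta$-neighbourhood of $\mathcal M$ that is attracted uniformly. For $\varepsilon<\delta$, choose $\tau$ such that the flow of $p$ maps $B_\delta$ into $B_{\varepsilon/2}$ at all times $t\ge\tau$. For large $n$, the flow of $p_n$ maps $B_\delta$ into $B_\varepsilon$ for $t\in[\tau,2\tau]$, and hence for all $t\ge\tau$.

Fix $x\in\mathcal M$ and follow its trajectory under $p_n$. It stays in $A_x$, and it is precompact because $W_n$ is a compact operator. For large $n$ we have $\Phi_n'>0$ on the range visited. By LaSalle's principle, the trajectory accumulates at a fixed point $x_n\in A_x$. The distance from $x_n$ to $\mathcal M$ tends to zero, so along a subsequence $x_n\to x_*\in\mathcal M\cap A_x$.

We have $A_{x_*}\subset A_x$. Since $x_*\sim x$, Lemma 1 shows that these two spaces meet each $V_N$ in subspaces of equal dimension. By (2), they are equal.

For $y\in\mathcal M$, let $\iota_y:A_{x_*}\to A_y$ be the isometry of Lemma 1. Then $\iota_y(x_n)$ is a fixed point of $p_n$, at distance $\|x_n-x_*\|$ from $y$. The map $y\mapsto\iota_y(x_n)$ is a uniform limit of features, so it is continuous. Its image is the required connected set. ∎

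## 3 Shaping attractors with low-rank connectivity

We next construct stable states made of narrow bumps at prescribed positions. Call a finite subset $S$ of a sphere *saturated* if the only points $v$ of the sphere with

$$v\cdot a\in\{b\cdot b':b,b'\in S\}\qquad\text{for every } a\in S$$

are the points of $S$.

**Proposition 4.** *Let $Y$ be a positive-dimensional orbit of a unit vector in an orthogonal representation of $G$. Let $S\subset Y$ be finite, with setwise stabilizer $K$. Assume that either*

*(i) $S$ is a single point, or*

*(ii) $G=SO(n+1)$, $Y=S^n$, and $S$ is saturated and spans $\mathbb R^{n+1}$.*

*Then there are a polynomial $P$ and $\lambda>0$ such that the network on $Y$ with*

$$\Phi=1+\tanh,\qquad w(u,v)=-\lambda P(u\cdot v)$$

*has a normally stable orbit of fixed points of type $G/K$. In case (i), one can take $P(t)=2-t$.*

*Proof.* **The kernel.** In case (ii), let $t_j$ be the inner products between distinct points of $S$. Choose a polynomial $L$ with $L(t_j)=0$, $L(1)=1$ and $L'(1)<0$, and put

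$$P(t)=L(t)^2+\gamma\,(1-t)\prod_j(t-t_j)^2,\qquad\gamma>0.$$

In both cases $P\ge0$ on $[-1,1]$, $P(1)=1$ and $P'(1)<0$. Moreover $P(t_j)=P'(t_j)=0$ and $P''(t_j)>0$.

Write $U$ for the kernel $P(u\cdot v)$ and for its operator, and set

$$\mu_*=\sum_{a\in S}\delta_a,\qquad h_*=U\mu_*.$$

Then $h_*=1$ on $S$, with a positive definite Hessian at each point of $S$. We claim that $h_*>1$ elsewhere if $\gamma$ is large. In case (i) this is immediate. In case (ii), the term $L^2$ ensures it on a fixed punctured neighbourhood of $S$. Outside that neighbourhood, saturation makes the coefficient of $\gamma$ in $h_*$ uniformly positive.

**The limiting energy.** For positive measures on $Y$, define

$$F(\mu)=\tfrac12\langle\mu,U\mu\rangle-\mu(Y).$$

Take small disjoint balls $B_a$ around the points of $S$, so that $U\ge1$ on each $B_a\times B_a$ with equality only on the diagonal. Split $\mu$ into its parts $\mu_{\rm in}$ inside and $\mu_{\rm out}$ outside the balls. If $\mu$ is weakly close to $\mu_*$, then $U\mu_{\rm in}>1$ outside the balls, and

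$$F(\mu)\ \ge\ F(\mu_{\rm in})+\int(U\mu_{\rm in}-1)\,d\mu_{\rm out}\ \ge\ \sum_a\Big(\tfrac12\mu(B_a)^2-\mu(B_a)\Big)\ \ge\ F(\mu_*).$$

Equality forces $\mu$ to consist of one unit mass in each ball, with the same inner products as $S$. In case (ii), these positions are the image of $S$ under an orthogonal map close to the identity. In both cases, therefore, $\mu\in G\mu_*$. We can thus fix a weakly compact neighbourhood $\mathcal B$ of $G\mu_*$ on which $F$ is minimal exactly on $G\mu_*$.

**The fixed point.** Let $\lambda=\beta e^{2\beta}$ with $\beta$ large, and use the rescaled firing rate $\mu=e^{2\beta}\Phi(x)$. The fixed-point equation becomes

$$\mu=e^{2\beta}\Phi(-\beta h),\qquad h=U\mu,\qquad x=-\beta h. \tag{6}$$

This is the Euler–Lagrange equation of

$$F_\beta(\mu)=F(\mu)+\frac1{2\beta}\int_Y\sigma_\beta(\mu)\,du,\qquad \sigma_\beta(t)=\int_0^t\log\frac{r}{2-e^{-2\beta}r}\,dr.$$

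The function $\sigma_\beta$ is continuous and strictly convex on $[0,2e^{2\beta}]$, and is bounded below by $-2$. Hence $F_\beta$ has a minimizer $\mu_\beta$ among the $K$-invariant densities in $\mathcal B$ that are bounded by $2e^{2\beta}$.

We have $F_\beta\ge F-1/\beta$, and $F_\beta\to F$ on each fixed bounded density. Comparison with smooth $K$-invariant approximations of $\mu_*$ shows that $\mu_\beta$ approaches $G\mu_*$. For large $\beta$ it is thus interior to $\mathcal B$. First-order optimality and convexity of $\sigma_\beta$ then show that it minimizes

$$\mu\mapsto\int_Y\Big((U\mu_\beta-1)\mu+\frac{\sigma_\beta(\mu)}{2\beta}\Big)du$$

among all $K$-invariant densities bounded by $2e^{2\beta}$. Minimizing pointwise gives (6).

After passing to a subsequence and applying an element of $G$, we have $\mu_\beta\to\mu_*$. Hence $h\to h_*$ in the finite-dimensional range of $U$. The stabilizer of $h_*$ is $K$, since $S$ is its set of minima. By the slice theorem (Bredon 1972), the stabilizer of any nearby vector is conjugate to a subgroup of $K$. The stabilizer of $h$ also contains a conjugate of $K$, so its orbit has type $G/K$. Appendix B shows that this orbit is normally stable for large $\beta$. ∎

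If $\pi:\Omega\to Y$ is equivariant, the kernel $w(\pi u,\pi v)$ defines a network on $\Omega$ whose recurrent inputs are functions on $Y$. It has the same rank, the same fixed points, and the same Jacobian eigenvalues apart from $-1$. We call it the *pull-back* of the network on $Y$.

## 4 Robust attractors of specific equivariant RNNs

For a closed subgroup $K\subset G$, let $e(G,K)$ be the least dimension of an orthogonal representation containing a vector with stabilizer $K$. Such a representation always exists (Bredon 1972).

**Theorem 5.** *Let $\Omega=G$ be a compact connected Lie group, or let $\Omega=S^2$ with $G=SO(3)$. Consider the networks (1) with $p\in\mathcal P$.*

*(a) Every robust fixed-point manifold is a single $G$-orbit. A generic network has finitely many orbits of fixed points, with at most two on each energy level.*

*(b) For every closed subgroup $K$, some low-rank network with $\Phi=1+\tanh$ has a robust, normally stable attractor of type $G/K$.*

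*(c) If $\Omega=G$, the least rank for which (b) holds is $e(G,K)$ or $e(G,K)+1$.*

Fixed-point manifolds are connected and $G$-invariant. By Theorem 2, part (a) therefore follows once we show that each equivalence class lies in at most two orbits. It suffices to treat band-limited profiles. Indeed, $x\sim\tilde x$ implies $E_nx\sim E_n\tilde x$, and the relations found below pass to the limit by (2) and compactness of $G$.

In part (b), robustness follows from normal stability by Theorem 2(c). The case $K=G$ is realized by $W=0$.

### 4.1 Ring, toroidal and other group RNNs

Let $G$ act on itself from the left, with identity $e$, and let $x\sim\tilde x$ be band-limited. By Lemma 1(ii), after translating $\tilde x$ we may assume that all features of $x$ and $\tilde x$ agree at $e$.

For $t\in G$, the operator $\varphi(u)\mapsto\varphi(ut)+\varphi(ut^{-1})$ is equivariant and self-adjoint. On each $V_N$ it therefore agrees with a low-rank element of $\mathcal W$. Applying it to $x$ and $x^2$ shows that the unordered pairs $\{x(t),x(t^{-1})\}$ and $\{\tilde x(t),\tilde x(t^{-1})\}$ coincide. Thus

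$$\big(\tilde x(t)-x(t)\big)\big(\tilde x(t)-x(t^{-1})\big)=0\qquad\text{for all } t\in G.$$

Both factors are analytic and $G$ is connected, so one of them vanishes identically. The class of $x$ lies in the orbits of $x$ and of $t\mapsto x(t^{-1})$, which proves (a).

For (b), apply Proposition 4(i) to a unit vector $m$ with stabilizer $K$, and pull back to $G$. The kernel is

$$w(u,v)=-\lambda\,(2-um\cdot vm).$$

In a representation of least dimension, its rank is at most $e(G,K)+1$. Conversely, the range of any $W$ is a representation that contains all fixed points, so no rank below $e(G,K)$ is possible. This proves (c).

In particular, the robust attractors of ring models are points and circles, and those of $d$-dimensional toroidal models are tori of dimension at most $d$. On any compact connected group, a robust two-dimensional attractor is a sphere, a projective plane or a torus.

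### 4.2 Spherical RNNs

**Indistinguishable profiles.** Let $x\sim\tilde x$ be band-limited on $S^2$. We show that they are related by an element of $O(3)$, which proves (a).

Let $A$ be the algebra of all $Q(x)$. Its elements are band-limited, so it is closed under $\Delta$ and under projection onto each harmonic degree. It is therefore closed under

$$\Gamma(f,g)=\nabla f\cdot\nabla g=\tfrac12\big(\Delta(fg)-f\Delta g-g\Delta f\big).$$

The isomorphism $\iota$ commutes with all these operations.

Suppose first that some $f_1,f_2\in A$ have independent differentials at a point $u$, and take $\tilde u$ from Lemma 1(ii). The matrix $\Gamma_{ij}=\Gamma(f_i,f_j)$ is invertible at $u$, and $\iota\Gamma_{ij}$ has the same value at $\tilde u$. Hence $(f_1,f_2)$ and $(\iota f_1,\iota f_2)$ are local coordinates at $u$ and $\tilde u$. The coordinate derivatives are

$$\frac{\partial}{\partial f_i}=\sum_j(\Gamma^{-1})_{ij}\,\Gamma(f_j,\cdot).$$

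All iterated derivatives of any $f\in A$ are thus rational expressions in elements of $A$, with powers of $\det\Gamma_{ij}$ as denominators. It follows that $f$ and $\iota f$ have the same Taylor series in their respective coordinates.

Applied to the $\Gamma_{ij}$, this shows that matching the two coordinate systems is a local isometry, which extends to an element of $O(3)$. Applied to $x$, it shows that this element carries $x$ to $\tilde x$ locally, and hence everywhere by analyticity.

Suppose instead that all pairs of differentials are dependent everywhere. The same then holds in $\iota A$, since this is the vanishing of all Gram determinants. We may assume that $x$ is non-constant, and choose a non-zero spherical harmonic $f\in A$ of degree $\ell\ge1$.

Near a regular point, $|\nabla f|^2$ and $\Delta f$ are functions of $f$. Therefore $f$ is a function of the signed distance to one of its level curves, and this curve has constant geodesic curvature $\operatorname{div}(\nabla f/|\nabla f|)$. The curve is an arc of a circle. By analyticity, $f$ is invariant under rotations about the axis of that circle. So is every element of $A$, because its differential is proportional to $df$. Likewise, $\iota A$ has an axis of symmetry.

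Let $u$ be a pole of the first axis. Zonal harmonics of positive degree attain their maximum modulus exactly at the poles. Since

$$|\iota f(\tilde u)|=|f(u)|=\|f\|=\|\iota f\|,$$

the point $\tilde u$ is a pole of the second axis. The Legendre coefficients of $x$ about $u$ are the values at $u$ of its harmonic projections, so they equal those of $\tilde x$ about $\tilde u$. Hence $\tilde x$ is a rotation of $x$.

**Realizing all subgroups.** Up to conjugacy, the proper closed subgroups of $SO(3)$ are $SO(2)$, $O(2)$ and the finite groups. For the first two, $S^2$ maps equivariantly onto $G/K$, so Proposition 4(i) applies by pull-back.

Let $K$ be finite, and let $\mathbb F$ be the field generated by its matrix entries. Choose $u_1,\dots,u_7\in S^2$ whose first two coordinates form fourteen algebraically independent numbers over $\mathbb F$. If $u_j$ satisfies a polynomial equation whose real coefficients are algebraic over $\mathbb F(u_i:i\ne j)$, then every point of the sphere satisfies it. We show that $S=\bigcup_jKu_j$ is saturated and has stabilizer $K$.

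Suppose that $v\in S^2$ satisfies

$$v\cdot u_j=k_ju_{a_j}\cdot u_{b_j},\qquad k_j\in K,\quad j=1,\dots,7.$$

The first two equations make $v$ algebraic over $\mathbb F$ and at most six of the $u_i$. For a remaining index $j$, the $j$-th equation is an identity in $u_j$. Its left side is odd and non-zero, so exactly one of $a_j,b_j$ equals $j$. Hence $v=k_ju_{a_j}$ or $v=k_j^{-1}u_{b_j}$, and $v\in S$.

Similarly, a rotation $g$ preserving $S$ is determined by $gu_1$ and $gu_2$. It is therefore algebraic over $\mathbb F$ and at most four of the $u_i$. For a remaining index $j$, the relation $gu_j=ku_i$ is an identity in $u_j$, which forces $i=j$ and $g=k\in K$. Proposition 4(ii) now completes the proof of Theorem 5. ∎

The robust attractors of spherical RNNs are therefore exactly the point, the sphere, the projective plane, and the three-manifolds $SO(3)/K$ with $K$ finite. The last family includes the Poincaré homology sphere and $SO(3)$ itself. A two-dimensional sheet of neurons can thus robustly store a full three-dimensional orientation.

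### 4.3 A robust attractor that is not an orbit

On general domains, indistinguishability cannot be replaced by symmetry. By the *full symmetry group* of a network, we mean all measure-preserving homeomorphisms of $\Omega$ that preserve its kernel.

**Theorem 6.** *Let $\Omega$ be the compact exceptional group $G_2$, and let $G=G_2\times SU(3)$ act on it by $u\mapsto aub^{-1}$. There is a low-rank network with $\Phi=1+\tanh$ that has a robust, normally stable attractor of dimension 21, on which all orbits of the full symmetry group have dimension 14.*

*Proof.* We use the following standard facts. The group $G_2\subset SO(7)$ is simple, with trivial centre and dimension 14. It acts transitively on $S^6$, and the stabilizer $SU(3)$ acts transitively on unit tangent vectors. As a real representation of $SU(3)$, its Lie algebra is the sum of the irreducible representations $\mathfrak{su}(3)$ and $\mathbb C^3$.

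The eight vertices of a regular simplex in $S^6$ form a saturated set. Indeed, they sum to zero, so no point has inner product $-1/7$ with all of them. Proposition 4(ii) gives a normally stable orbit $\mathcal M\cong SO(7)/A_8$, of dimension 21. Let $W_0\in\mathcal W$ be the pull-back of this network along $G_2\to G_2/SU(3)=S^6$.

Let $W_1\in\mathcal W$ have kernel $\operatorname{tr}(\mathrm{Ad}_u^{\mathsf T}\mathrm{Ad}_v)$. It is $1/14$ times the projection onto the matrix coefficients of the adjoint representation. That representation has no $SU(3)$-fixed vector, so $W_1$ annihilates the functions on $S^6$. Take $W=W_0+\varepsilon W_1$, with $\varepsilon>0$ small and $\varepsilon/14$ not an eigenvalue of $W_0$. The states of $\mathcal M$ remain fixed points. Their Jacobian is unchanged on functions on $S^6$, and equals $-1+O(\varepsilon)$ on the quotient by these functions. Hence $\mathcal M$ remains normally stable.

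Every $E\in\mathcal W$ commutes with the right action of $SU(3)$, and so preserves the functions on $S^6$. It acts on them through a $G_2$-invariant kernel. Since $G_2$ is transitive on pairs of points at a given distance, this kernel is $SO(7)$-invariant. All features therefore commute with $SO(7)$ on these functions. The states of $\mathcal M$ are indistinguishable, and $\mathcal M$ is robust by Theorem 2(c).

A symmetry of the network commutes with the spectral projections of $W$, hence with $W_0$ and $W_1$ separately. Preserving the kernel of $W_1$ means preserving Euclidean distances in the embedding $u\mapsto\mathrm{Ad}_u$. It is thus an isometry of a bi-invariant metric. The identity component of the isometry group of that metric is $G_2\times G_2$ (Helgason 1978).

Since $SU(3)$ is a maximal connected subgroup of $G_2$, the identity component of the symmetry group is either $G$ or $G_2\times G_2$. In the second case, the range of $W_0$ would be fixed pointwise by all conjugates of $SU(3)$ acting on the right. It would then consist of constants, which is false. The identity component is therefore $G$, which acts on $\mathcal M$ through $G_2$ with finite stabilizers. ∎

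## Discussion

We have characterized the attractors of reciprocal equivariant RNNs that require no tuning of the kernel or the non-linearity. For the ring, toroidal and spherical models of Di Bernardo et al. (2025), they are exactly the orbits, and every orbit type can be made stable. The general principle is indistinguishability by convolutional features, which can protect more directions than symmetry does.

Earlier work mostly runs from symmetry to fixed points. Di Bernardo et al. (2025) show that orbits consist of fixed points, and Mo (2026) bounds the number of neutral directions from below by the dimension of the orbit. For the ring, da Silva (2013) obtains finitely many circles of fixed points under a non-degeneracy assumption, whereas Theorem 5 gives this finiteness for generic networks. Stable patterns on the sphere have been studied near bifurcations (Spek et al. 2022), and Claudi et al. (2025) give recipes for attractors of various topologies. Our kernels, which favour the distances of a target configuration, follow the idea of inverse design of pair potentials (Cohn & Kumar 2009).

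Two further ingredients have close precedents. The description of Weisfeiler–Leman equivalence by tree statistics is due to Dvořák (2010) and Dell et al. (2018) for graphs, and to Grebík & Rocha (2022) for graphons. Theorem 2 shows that, generically, a single number, the energy, determines all such statistics of a fixed point. Theorem 6 relies on a symmetry of an invariant subspace that does not extend to the whole system. Such hidden symmetries are familiar in bifurcation theory (Golubitsky et al. 1984), and quotient networks are known to transmit solutions, including continua of equilibria (Bick & Sclosa 2021; Sclosa 2023).

Several restrictions remain. Our perturbations change the non-linearity and may increase the rank. We do not prove that changing the kernel alone suffices when $\Phi$ is exactly $1+\tanh$, nor that generic fixed-point manifolds are normally hyperbolic. The proof uses the energy, and so does not cover non-reciprocal kernels. Finally, robustness here refers to perturbations that preserve equivariance. Finite sampling and disorder break it, and typically replace fixed-point manifolds by slow manifolds (Ságodi et al. 2024).

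## References

Amari, S. (1977). Dynamics of pattern formation in lateral-inhibition type neural fields. *Biol. Cybern.* 27.

Ben-Yishai, R., Bar-Or, R. L. & Sompolinsky, H. (1995). Theory of orientation tuning in visual cortex. *PNAS* 92.

Bick, C. & Sclosa, D. (2021). Dynamical systems on graph limits and their symmetries. arXiv:2110.13686.

Bierstone, E. & Milman, P. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.

Bredon, G. (1972). *Introduction to Compact Transformation Groups*. Academic Press.

Chaudhuri, R. et al. (2019). The intrinsic attractor manifold and population dynamics of a canonical cognitive circuit across waking and sleep. *Nat. Neurosci.* 22.

Claudi, F., Chandra, S. & Fiete, I. (2025). A theory and recipe to construct general and biologically plausible integrating continuous attractor neural networks. Preprint.

Cohn, H. & Kumar, A. (2009). Algorithmic design of self-assembling structures. *PNAS* 106.

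Darshan, R. & Rivkind, A. (2022). Learning to represent continuous variables in heterogeneous neural networks. *Cell Rep.* 39.

da Silva, S. H. (2013). Lower semicontinuity of global attractors for a class of evolution equations type neural fields in a bounded domain. arXiv:1312.6745.

Dell, H., Grohe, M. & Rattan, G. (2018). Lovász meets Weisfeiler and Leman. *ICALP*.

Di Bernardo, A., Valente, A., Mastrogiuseppe, F. & Ostojic, S. (2025). Shaping manifolds in equivariant recurrent neural networks. arXiv:2511.04802.

Dvořák, Z. (2010). On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64.

Field, M. (1980). Equivariant dynamical systems. *Trans. AMS* 259.

Gardner, R. et al. (2022). Toroidal topology of population activity in grid cells. *Nature* 602.

Golubitsky, M., Marsden, J. & Schaeffer, D. (1984). Bifurcation problems with hidden symmetries. In *Partial Differential Equations and Dynamical Systems*. Pitman.

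Grebík, J. & Rocha, I. (2022). Fractional isomorphism of graphons. *Combinatorica* 42.

Helgason, S. (1978). *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press.

Hopfield, J. (1984). Neurons with graded response have collective computational properties like those of two-state neurons. *PNAS* 81.

Mo, H. H. (2026). Symmetry, defects, and diffusion in continuous-memory recurrent networks. arXiv:2605.03338.

Noorman, M. et al. (2024). Maintaining and updating accurate internal representations of continuous variables with a handful of neurons. *Nat. Neurosci.* 27.

Ságodi, Á. et al. (2024). Back to the continuous attractor. *NeurIPS*.

Sclosa, D. (2023). From combinatorics to geometry: the dynamics of graph gradient diffusion. arXiv:2308.08311.

Seung, H. S. (1996). How the brain keeps the eyes still. *PNAS* 93.

Spek, L., van Gils, S., Kuznetsov, Y. & Polner, M. (2022). Bifurcations of neural fields on the sphere. arXiv:2212.11785.

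Wasserman, A. (1969). Equivariant differential topology. *Topology* 8.

Xu, K., Hu, W., Leskovec, J. & Jegelka, S. (2019). How powerful are graph neural networks? *ICLR*.

Zhang, K. (1996). Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble: a theory. *J. Neurosci.* 16.

## Appendix A. Analytic branches of fixed points

The set $Z_p$ is compact because $\Phi$ is bounded and $W$ is a compact operator. At a fixed point, the derivative $1-W\Phi'(x)$ is Fredholm. Lyapunov–Schmidt reduction therefore gives an analytic map $x(p,\xi)$, with $\xi\in\mathbb R^m$, which is an embedding for each $p$. The nearby fixed points of nearby networks are exactly the $x(p,\xi)$ that satisfy finitely many analytic equations.

The zero set of finitely many real analytic functions on an open subset of $\mathbb R^m$ is locally connected by piecewise $C^1$ arcs (see Bierstone & Milman 1988). The energy is constant along arcs of critical points. Hence $Z_p$ has finitely many components, and the energy is constant on each.

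**Lemma A.** *Let $\Psi$ be real analytic on an open subset of $\mathcal P\times\mathbb R^m$. If the projection of its zero set to $\mathcal P$ is not meagre, there is an analytic map $\xi(p)$ on a non-empty open set with $\Psi(p,\xi(p))=0$.*

*Proof.* For $m=0$, the zero set is relatively closed and not meagre, so it has an interior point. For $m\ge1$, write $\xi=(\xi',\xi_m)$ and consider a zero of $\Psi$.

- If all derivatives $\partial_{\xi_m}^k\Psi$ vanish there, then $\Psi$ has a zero with the same $(p,\xi')$ and with $\xi_m$ rational.
- Otherwise $\partial_{\xi_m}^k\Psi=0\ne\partial_{\xi_m}^{k+1}\Psi$ for some $k$. By the implicit function theorem and separability, such points are covered by countably many analytic graphs $\xi_m=\varphi(p,\xi')$.

Counting rational constants among the functions $\varphi$, the projection is a countable union of projections of zero sets of $\Psi(p,\xi',\varphi(p,\xi'))$. One of these is not meagre, and induction on $m$ applies. ∎

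For Section 2.4, cover the triples $(p,x,\tilde x)$, with $x$ and $\tilde x$ fixed points, by countably many pairs of reduction charts. In each, restrict to the open set where $x\not\sim\tilde x$. Let $\Psi$ be the sum of the squares of the reduced equations and of $\mathcal E_p(x)-\mathcal E_p(\tilde x)$. If the union of the projected zero sets is not meagre, then one of them is not meagre, and Lemma A gives the required branches.

## Appendix B. Stability of the bump states

We keep the notation of Proposition 4, with $\mu=\mu_\beta\to\mu_*$ and $h\to h_*$ in $C^\infty$. Put $\nu=\beta e^{2\beta}\Phi'(-\beta h)$. The Jacobian is $-\mathcal L$, where

$$\mathcal L\psi=\psi+U(\nu\psi).$$

This operator is self-adjoint on $L^2(\nu\,du)$ and differs from the identity by a finite-rank operator. Its kernel contains the tangent space of the orbit, of dimension $k=\dim G/K$. It therefore suffices to show that $\mathcal L$ is positive on a subspace of codimension at most $k$.

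**Moments of $\nu$.** We have $\nu\le4\beta e^{2\beta(1-h)}$, so $\nu\to0$ uniformly outside any neighbourhood of $S$.

Near each $a\in S$, the function $h$ has a minimum $a_\beta\to a$. Let $z$ be a fixed chart on $B_a$, translated to vanish at $a_\beta$, and let $\mathsf H_a$ be the Hessian of $h_*$ at $a$. Then

$$\partial h=(\mathsf H_a+o(1))z+O(|z|^2).$$

Equation (6) gives $\partial\mu=-\nu\,\partial h$. For a cut-off $\chi$ supported in $B_a$ and equal to $1$ near $a$, integration by parts yields

$$\int\chi\, z_i\,\partial_jh\;\nu\,du=\int\operatorname{div}(\chi z_i\partial_j)\,\mu\,du\ \longrightarrow\ \delta_{ij}.$$

If $B_a$ is small, $z\cdot\partial h$ is at least a constant times $|z|^2$. Taking the trace thus shows that $\int_{B_a}|z|^2\nu$ is bounded. Since $\nu\to0$ away from $a$, the third and fourth absolute moments tend to zero. Returning to the last display, we obtain

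$$\int_{B_a}zz^{\mathsf T}\nu\,du\to\mathsf H_a^{-1},\qquad\int_{B_a}|z|^4\nu\,du\to0. \tag{7}$$

**Reduction to finitely many variables.** Let $\int\psi^2\nu=1$, and define

$$\alpha_a=\int_{B_a}\psi\nu\,du,\qquad d_a=\int_{B_a}z\,\psi\nu\,du.$$

Introduce the quadratic forms

$$\mathsf H(d)=\sum_ad_a^{\mathsf T}\mathsf H_ad_a,\qquad\mathsf B(d)=\sum_{a,b}d_a^{\mathsf T}\,\partial_u\partial_vU(a,b)\,d_b.$$

Bessel's inequality and (7) give $\mathsf H(d)\le1+o(1)$. For $\varphi$ in a fixed basis of the range of $U$, Taylor expansion, the Cauchy–Schwarz inequality and (7) give

$$\int\varphi\psi\nu\,du=\sum_a\big(\alpha_a\varphi(a_\beta)+d_a\cdot\partial\varphi(a_\beta)\big)+o(1).$$

On $S\times S$ we have $U(a,b)=\delta_{ab}$, and the first derivatives of $U$ vanish. Therefore, uniformly in $\psi$,

$$\langle\psi,\mathcal L\psi\rangle_\nu=1+|\alpha|^2+\mathsf B(d)+o(1+|\alpha|^2). \tag{8}$$

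**Rigidity of the configuration.** The form $\mathsf H+\mathsf B$ is the Hessian at $S$ of $\frac12\sum_{a,b}U(u_a,u_b)$. Viewing each $d_a$ as a tangent vector at $a$, we have

$$\mathsf H(d)+\mathsf B(d)=\tfrac12\sum_{a\ne b}P''(a\cdot b)\,(d_a\cdot b+a\cdot d_b)^2\ \ge\ 0.$$

Its kernel has dimension $k$. In case (i), it is the whole tangent space of $Y=G/K$. In case (ii), an element of the kernel satisfies $d_a\cdot b+a\cdot d_b=0$ for all $a,b\in S$. Since $S$ spans the ambient space, $a\mapsto d_a$ then extends to a skew-symmetric linear map, that is, an infinitesimal rotation.

Fix a complement of this kernel. On it, $\mathsf H+\mathsf B\ge\eta\mathsf H$ for some $\eta\in(0,1]$. The functions $\psi$ for which $d$ lies in this complement form a subspace of codimension at most $k$. For normalized $\psi$ in this subspace, $\mathsf B(d)\ge-(1-\eta)-o(1)$, and (8) gives

$$\langle\psi,\mathcal L\psi\rangle_\nu\ \ge\ \eta+|\alpha|^2-o(1+|\alpha|^2)\ >\ 0$$

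for large $\beta$. The orbit is therefore normally stable. ∎
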